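\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Private Read Update Write with Exact Updates: How Many Databases Does Lossy Reading Need to Reach the Shannon Limit?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private read update write (PRUW), users take turns reading a submodel from $N$ non-colluding databases and adding an update to it. No database may learn anything about the indices, the updates or the model. We study the lowest cost of a lossy read. The model and the updates are uniform over a fixed field $\F_q$, updates are exact, reads take one round, and the storage and writing costs are unconstrained. For expected Hamming distortion $D=1-1/q-\eps$, we prove that the ratio of the optimum reading cost to Shannon's rate distortion function $R(D)$ tends to one if and only if $N/\ln(1/\eps)\to\infty$. For fixed $N$, this ratio is at least of order $\eps^{-1/N}$. For $N=3$, the optimum cost is of order $\eps$ up to a logarithmic factor, although $R(D)$ is of order $\eps^2$. The same holds for $N=4$ when uploads do not depend on downloads and there are at least $\eps^{-2}$ submodels. In these two cases, the linear tradeoff given by sparsification is nearly optimal. In contrast, three databases that share entanglement achieve cost $O(\eps^2\ln(1/\eps))$ with classical messages.
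\end{abstract}

\section{Introduction}

Federated submodel learning (FSL) splits a large model into submodels, so that a user needs to fetch and train only the part that matches its data \cite{niu}. Both the choice of that part and the resulting update reveal information about the data. Private read update write (PRUW) hides them by secret sharing the model among $N$ non-colluding databases \cite{jj,journal}. For large $N$, these schemes transfer about two symbols per parameter in each of the reading and writing phases.

Learning tolerates errors, and Vithana and Ulukus \cite{source} asked how much communication this tolerance saves. For even $N\geq4$, they achieve the cost $\frac{2}{1-2/N}(1-D)$ in a phase with Hamming distortion $D$, by transferring some parameters exactly and dropping the others. They give no converse. Converses for reading and updating coded storage are known when no index has to be hidden \cite{rdcds}, and lossy private retrieval has been studied for a single server that sees the files \cite{lossy}. Neither setting covers a lossy read of a secret model that keeps changing.

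Without secrecy, the answer is Shannon's rate distortion function $R(D)$. Suppose that the reader must beat random guessing by $\eps$. Then $R(D)$ is of order $\eps^2$, while dropping parameters costs order $\eps$. The gap between the two is therefore unbounded under heavy compression. Closing it requires nonlinear encoding; for binary sources, linear encoders do no better than dropping symbols \cite{ancheta}. A static model could be compressed before it is secret shared. In PRUW, however, a submodel is a sum of updates from different users, each of whom saw only a distorted version of it. Nobody holds the vector that has to be compressed.

In this work, we determine when this obstacle can be overcome, for exact updates, one-round reads, and unconstrained storage and writing costs. The Shannon limit is approached if and only if the number of databases is large compared with $\ln(1/\eps)$. With any fixed number of databases, it is missed by a power of $1/\eps$. With three databases, no scheme improves on dropping parameters by more than a factor $O(\ln(1/\eps))$. These converses allow nonlinear storage, arbitrary correlated randomness at the databases, and uploads that depend on what the user has read.

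Our proofs relate PRUW to number-on-forehead communication \cite{cfl}, in which each player sees all inputs but one. In that model, logarithmically many players can compute Hamming weights of sums with little communication \cite{bgkl,acfn}, and simultaneous protocols are bounded by reusing messages across a grid of inputs \cite{bgkl,prs}. Those results concern the computation of a function. Here the output is any good approximation, and the rate must be right up to a factor $1+o(1)$. Fixing one server's share of each input is an idea from impossibility results for homomorphic secret sharing \cite{biw,bgilt}. Lossy computation of a sum by encoders with separate inputs is studied in \cite{kp}. Other tools are credited where they are used.

The main contributions are 1) a reading scheme that approaches $R(D)$ whenever $N/\ln(1/\eps)\to\infty$, 2) a converse showing that this condition is necessary, 3) a nearly tight converse for three databases and, under two further conditions, for four, and 4) an unbounded gain from entanglement for three databases.

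\section{Problem Formulation}

Fix a field $\F_q$ of characteristic $p$, and write $[N]=\{1,\dots,N\}$. There are $N\geq3$ databases and $M\geq1$ submodels. The initial submodels $W_1^{[0]},\dots,W_M^{[0]}$ are independent and uniform on $\F_q^L$. The initial storages $S_1,\dots,S_N$ may have any joint distribution with them, and contain all randomness used by the databases.

At time $t=1,2,\dots$, a new user arrives with an index $\theta^{[t]}\in[M]$, an update $\Delta^{[t]}$ uniform on $\F_q^L$, and private randomness $\rho^{[t]}$. The indices form an arbitrary fixed sequence. The updates, the variables $\rho^{[t]}$ and the initial state are mutually independent. All alphabets are finite.

\emph{Reading phase:} The user sends database $n$ a query $Q_n^{[t]}$, which is a function of $(\theta^{[t]},\rho^{[t]})$. The answer $A_n^{[t]}$ is a function of $(S_n,Q_n^{[1:t]},U_n^{[1:t-1]})$. From $(\theta^{[t]},\rho^{[t]},A_{1:N}^{[t]})$, the user computes an estimate $\hat W^{[t]}\in\F_q^L$.

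\emph{Writing phase:} The user sends database $n$ an upload $U_n^{[t]}$, which is a function of $(\theta^{[t]},\rho^{[t]},A_{1:N}^{[t]},\Delta^{[t]})$. Uploads are called \emph{oblivious} if they do not depend on the answers, as in \cite{source,journal}. Updates are exact, in the sense that the model at time $t$ is defined by
\begin{align}
W_k^{[t]}=W_k^{[0]}+\sum_{s\leq t:\ \theta^{[s]}=k}\Delta^{[s]}.\label{model}
\end{align}

\emph{Privacy and security:} For all $n$ and $t$, the view $(S_n,Q_n^{[1:t]},U_n^{[1:t]})$ is independent of $(W_{1:M}^{[0]},\Delta^{[1:t]})$, and its distribution does not depend on the indices. Thus an update is protected as a whole vector, as in \cite{jj,journal}.

\emph{Distortion:} For every $t$ and every sequence of indices,
\begin{align}
\frac1L\sum_{i=1}^L\Pr\left(\hat W_i^{[t]}\neq W_{\theta^{[t]},i}^{[t-1]}\right)\leq D=1-\frac1q-\eps,
\end{align}
where $0<\eps\leq1-1/q$. We call $\eps$ the \emph{advantage}.

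Messages have fixed lengths. A scheme has reading cost $C_R$ if, at every time, the queries and answers together take at most $C_RL$ symbols of $\F_q$. The writing cost is defined in the same way from the uploads. Let $C_R^*$ be the infimum of $C_R$ over all $L$ and all schemes, for given $(N,M,D)$.

The rate distortion function of the uniform source is
\begin{align}
R(D)=1+D\log_q\frac{D}{q-1}+(1-D)\log_q(1-D).
\end{align}
Put $v=\frac1q(1-\frac1q)$. Since $R(D)\ln q$ is the relative entropy between Bernoulli distributions with means $1/q+\eps$ and $1/q$,
\begin{align}
2\eps^2\leq R(D)\ln q=\frac{\eps^2}{2v}\left(1+O(\eps)\right).\label{shannon}
\end{align}

\section{Main Results}

\begin{theorem}\label{thm1}
Fix $q$. In the setting above, for all $M$:
\begin{enumerate}
\item[(a)] For every $\delta>0$ there is $\Gamma=\Gamma(q,\delta)$ such that $C_R^*\leq(1+\delta)R(D)$ whenever $N\geq\Gamma\ln(1/\eps)$.
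\item[(b)] For every $\Gamma>0$ there is $\delta=\delta(q,\Gamma)>0$ such that $C_R^*\geq(1+\delta)R(D)$ whenever $N\leq\Gamma\ln(1/\eps)$.
\end{enumerate}
Hence, along any sequence of parameters $(N,M,D)$,
\begin{align}
\frac{C_R^*}{R(D)}\to1\quad\Longleftrightarrow\quad\frac{N}{\ln(1/\eps)}\to\infty.
\end{align}
\end{theorem}

\begin{theorem}\label{thm2}
In the same setting, there are constants $c_1,c_2>0$, depending only on $q$, with the following properties.
\begin{enumerate}
\item[(a)] For all $N\geq3$, $M$ and $D$,
\begin{align}
c_1\eps^{2-1/N}\leq C_R^*\leq c_2\left(\eps^2+\eps e^{-c_1N}\right).
\end{align}
\item[(b)] For $N=3$ and all $M$ and $D$,
\begin{align}
\frac{c_1\eps}{\ln(1/\eps)}\leq C_R^*\leq c_2\eps.\label{three}
\end{align}
\item[(c)] For $N=4$ and $M\geq\eps^{-2}$, the bounds \eqref{three} hold for the optimum over schemes with oblivious uploads.
\end{enumerate}
\end{theorem}

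\begin{theorem}\label{thm3}
Suppose that $N\geq3$ and that the databases share a fresh entangled state for each read, independent of all data. All messages remain classical. Then a reading cost $O(\eps^2\ln(1/\eps))$ is achievable, with a constant that depends only on $q$.
\end{theorem}

\begin{remark}
By Theorems~\ref{thm1}(a) and \ref{thm2}(a), the number of databases needed to come within any fixed factor larger than one of $R(D)$ is $\Theta(\ln(1/\eps))$ as $\eps\to0$. For fixed $D$, \eqref{case1} and \eqref{basic} below give $C_R^*-R(D)=\Theta(1/N)$.
\end{remark}

\begin{remark}
A dropped parameter is guessed correctly with probability $1/q$. With this accounting, the scheme of \cite{source} has reading cost $4\eps q/(q-1)$ for $N=4$. Under the conditions of Theorem~\ref{thm2}(c), this is optimal up to a factor $O(\ln(1/\eps))$. For large $N$, its slope in $\eps$ stays above $2$, whereas the slope in Theorem~\ref{thm2}(a) is exponentially small.
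\end{remark}

\begin{remark}
The converses hold however the uploads are compressed, as long as distortion is measured against \eqref{model}. In the notation of \cite{source}, this is the case $\tilde D_w=0$. Theorem~\ref{thm2} needs this restriction. With a fixed $\tilde D_w>0$, one could freeze a fraction of the parameters and compress them in advance. This gives cost $O(\eps^2)$, but reads only parameters that are never trained. We do not determine the exponent of $\eps$ for general fixed $N\geq4$, and we do not optimize the writing cost. Our schemes have writing cost $N(N-1)+o(1)$ for $N\geq4$, and $6M$ for $N=3$.
\end{remark}

\section{Overview of the Proposed Scheme}

The databases keep additive shares of the exact model. In a read, database $n$ is made responsible for a block of the required submodel. It computes a statistic of that block plus a mask. The $N$ masks form a codeword of a code whose dimension is much smaller than $N$. A few databases, called pilots, describe this codeword to the user. The others compress their masked statistics, and the user removes the masks after decompression.

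If the statistic is the block itself, the pilots add $O(1/N)$ to the cost. This is negligible only for $N\gg\eps^{-2}$. To reach $N\gg\ln(1/\eps)$, we take blocks of order $\eps^{-2}$ symbols and use their histograms, modulo a power of $p$ of order $1/\eps$. Three facts make this work. 1) The modular histogram has degree $O(\ln(1/\eps))$ in the shares. 2) With a sparse masking code, each pilot needs only a constant number of bits. 3) A suitable additive noise on the histogram performs as well as Shannon's test channel at low rates. Additive noise commutes with the mask, so a database can apply this test channel without knowing the histogram.

\section{Proposed Scheme}

\subsection{Storage, Writing and Queries}

A \emph{random splitting} of a vector is a uniformly random $N$-tuple that sums to it. To \emph{distribute} a splitting is to give database $n$ all parts except the $n$th. Let $e_\theta$ be the $\theta$th unit vector of length $M$.

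\emph{Storage:} Submodel $k$ is kept as $W_k=\sum_{a,b\in[N]}w_{k,ab}$, where the shares are initially uniform subject to this sum. Database $n$ stores the shares with $n\notin\{a,b\}$. All databases also store a common uniform string, independent of the shares.

\emph{Writing phase:} The user distributes random splittings $e_\theta=\sum_a\alpha_a$ in $\F_q^M$ and $\Delta=\sum_b\Delta_b$ in $\F_q^L$. Every database that holds $w_{k,ab}$ adds $\alpha_{a,k}\Delta_b$ to it. This implements \eqref{model} with writing cost $N(N-1)(1+M/L)$.

\emph{Queries:} For a power $P=p^h$ specified later, the user distributes a random splitting $e_\theta=\sum_c\gamma_c$ in $\Z_P^M$. The length of the queries does not depend on $L$, so their cost vanishes as $L\to\infty$.

The view of each database is uniformly distributed, whatever the indices, updates and initial model are. Hence privacy and security hold.

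\subsection{Computing Masked Statistics}

Let $G$ be a finite abelian group with $PG=0$. Call a $G$-valued quantity $s$ \emph{$d$-split} if $s=\sum_Ts_T$, where $T$ runs over subsets of $[N]$ of size at most $d$, and every database outside $T$ can compute $s_T$. Sums of $d$-split quantities are $d$-split. The next lemma uses the known low degree of Hamming weights modulo prime powers \cite{tz,bl}.

\begin{lemma}\label{split}
For every function $f:\F_q\to G$ and every position $i$, the value $f(W_{\theta,i})$ is $2qh$-split. If $f$ is additive, it is $3$-split.
\end{lemma}

\begin{IEEEproof}
The integer group ring of $(\F_q,+)$ acts on functions by translations. Let $\partial_a$ be translation by $a$ minus the identity, and let $\mathcal I$ be the ideal generated by all $\partial_a$. This ideal is already generated by the $\partial_a$ with $a$ in a basis of $\F_q$ over $\F_p$. Each $\partial_a^p$ is divisible by $p$, and $q>(p-1)\log_pq$. Therefore $\mathcal I^q\subseteq(p)$ and $\mathcal I^{qh}\subseteq(P)$, so any product of $qh$ operators $\partial_a$ annihilates $f$. Expanding $\prod_l(1+\partial_{w_l})$ gives
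\begin{align}
f\Big(\sum_lw_l\Big)=\sum_{|J|<qh}\Big(\prod_{l\in J}\partial_{w_l}f\Big)(0).
\end{align}
Apply this to the shares of $W_{k,i}$, and substitute into $f(W_{\theta,i})=\sum_{c,k}\gamma_{c,k}f(W_{k,i})$. Each term involves one $\gamma_c$ and fewer than $qh$ shares. It is thus known to all but at most $2qh$ databases. If $f$ is additive, each term needs only one share.
\end{IEEEproof}

\emph{A linear scheme:} For $N\geq4$, take $f$ to be the identity. Every $T$ with $|T|\leq3$ misses one of the first four databases, so these four can compute additive shares of $W_\theta$. For $N=3$, store a distributed splitting of each $W_k$ instead, and write by distributing splittings of all $M$ increments. Then $W_\theta$ is $2$-split, and the three databases can compute additive shares of it. The user downloads the shares of a fraction $\eps q/(q-1)$ of the positions and outputs zero elsewhere. This gives
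\begin{align}
C_R^*\leq\min\{N,4\}\,\frac{q\eps}{q-1}\label{linear}
\end{align}
with oblivious uploads, and proves the upper bounds in Theorem~\ref{thm2}(b) and (c).

The next lemma is a version of the share conversion used for high-rate homomorphic secret sharing in \cite{fikw}.

\begin{lemma}\label{mask}
Let $\Phi:G^\mu\to G^N$ be a homomorphism whose projection on any $d$ or fewer coordinates is onto. If $s_1,\dots,s_N$ are $d$-split, then database $n$ can compute
\begin{align}
Y_n=s_n+(\Phi z)_n,
\end{align}
where $z$ is uniform on $G^\mu$ and independent of the model.
\end{lemma}

\begin{IEEEproof}
Write $s_n=\sum_Ts_{n,T}$. The databases outside $T$ use a fixed rule to choose $z_T$ with $(\Phi z_T)_n=-s_{n,T}$ for all $n\in T$. Take a uniform $z^\circ$ from the common string, and put $z=z^\circ+\sum_Tz_T$. Then
\begin{align}
Y_n=(\Phi z^\circ)_n+\sum_{T\not\ni n}\left(s_{n,T}+(\Phi z_T)_n\right),
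\end{align}
which database $n$ can compute.
\end{IEEEproof}

We divide the positions into subpackets, and apply Lemma~\ref{mask} to each with its own $z^\circ$. In any one read, the pairs formed by a subpacket of $W_\theta$ and its $z$ are then i.i.d. Their distribution does not depend on the time or the indices.

\subsection{Case 1: $\eps$ Bounded Away from Zero}

Let $N\geq4$ and $P=p$. Let $G$ be an extension field of $\F_q$ with at least $N$ elements, and let $\Phi$ be an $N\times3$ Vandermonde matrix over $G$. Put $s_1=s_2=s_3=0$. Let $s_4,\dots,s_N$ be disjoint blocks of $W_\theta$, viewed as elements of $G$. They are $3$-split.

The first three databases send $Y_n$, which determines $z$. Each other database sees i.i.d.\ uniform $q$-ary symbols, and compresses them with an ordinary rate distortion code. The user subtracts the masks, which does not change Hamming distances. Therefore,
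\begin{align}
C_R^*\leq R(D)+\frac{3}{N-3}.\label{case1}
\end{align}
For any fixed $\eps_0>0$, this proves Theorem~\ref{thm1}(a) in the range $\eps\geq\eps_0$. Indeed, $R(D)$ is bounded below there, and $\ln(1/\eps)\geq\ln\frac{q}{q-1}>0$.

\subsection{Case 2: Small $\eps$}

Fix $\delta>0$. The constants $\sigma,\tau,\beta\in(0,1/16)$ are chosen in Section~\ref{param}, and depend only on $q$ and $\delta$. Put
\begin{align}
\lambda=\frac{(1+\delta)\eps}{v},\qquad\ell=q\left\lceil\frac{\sigma^2}{q\lambda^2}\right\rceil.
\end{align}
Let $P=p^h$ be the least power of $p$ with $P\geq1/(\tau\lambda)$, and let $d=2qh$. For small $\eps$ we have $d=O(\ln(1/\eps))$. Hence $d/N$ is as small as we wish once $\Gamma$ is large.

\emph{The statistic:} Let $\mathbb L$ be the lattice of integer vectors $(u_a)_{a\in\F_q}$ with sum zero, with the norm $|u|=\max_a|u_a|$. Let $G=\mathbb L/P\mathbb L$. The norm of an element of $G$ is that of a shortest representative, and is at most $qP$. For a block $w\in\F_q^\ell$, define the centered histogram $s(w)\in\mathbb L$ by
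\begin{align}
s(w)_a=|\{i:w_i=a\}|-\ell/q.
\end{align}
It is a constant plus a sum of $\mathbb L$-valued functions of single symbols. By Lemma~\ref{split}, its image in $G$ is $d$-split for every block of $W_\theta$.

\emph{The masking code:} We use a standard expander argument; see \cite{ss}.

\begin{lemma}\label{sparse}
Let $d\leq N$ and $\mu=\lceil15\sqrt{dN}\rceil$. There is an $N\times\mu$ matrix $\Phi$ of nonnegative integers, with all row sums equal to $4$, that satisfies the hypothesis of Lemma~\ref{mask}.
\end{lemma}

\begin{IEEEproof}
Let each row be a sum of four independent uniformly chosen unit vectors. If a set of $k\leq d$ rows has no column with sum exactly one, then its $4k$ choices lie within $2k$ columns. The probability that some such set exists is at most
\begin{align}
\sum_{k=1}^d\binom Nk\binom{\mu}{2k}\Big(\frac{2k}{\mu}\Big)^{4k}\leq\sum_{k=1}^d\Big(\frac{4e^3kN}{\mu^2}\Big)^k<1.
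\end{align}
Fix a matrix without such a set. Among any $k\leq d$ equations $(\Phi z)_n=y_n$, some variable occurs in just one equation, with coefficient one. Solve the other equations by induction, and then adjust this variable.
\end{IEEEproof}

\emph{The pilots:} Round $q-1$ coordinates, taken in $[0,P)$, down to multiples of $\lceil\tau/(q\lambda)\rceil$. This gives a set $\mathcal N\subseteq G$ that is within distance $\tau/\lambda$ of every element, with $|\mathcal N|\leq b:=(pq/\tau^2+1)^{q-1}$.

Say that $z',z''\in\mathcal N^\mu$ are \emph{far at $n$} if $|(\Phi z')_n-(\Phi z'')_n|>10\tau/\lambda$. Draw $\lceil\beta N\rceil$ indices independently and uniformly. A pair that is far at more than $\beta N$ indices is far at none of the drawn ones with probability at most $e^{-\beta^2N}$. For large $\Gamma$, we have $b^{2\mu}e^{-\beta^2N}<1$ and $\beta N\geq1$. We can therefore fix at most $2\beta N$ \emph{pilots} so that every such pair is far at some pilot.

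A pilot has $s_n=0$, and sends a point of $\mathcal N$ nearest to $Y_n=(\Phi z)_n$. By a fixed rule, the user picks $\hat z\in\mathcal N^\mu$ such that $(\Phi\hat z)_n$ is within $5\tau/\lambda$ of the message of every pilot $n$. The rounding $\tilde z\in\mathcal N^\mu$ of $z$ has this property, because the row sums are $4$. Thus $\hat z$ exists, and $\hat z,\tilde z$ are far at no pilot. It follows that the errors
\begin{align}
E_n=(\Phi z)_n-(\Phi\hat z)_n
\end{align}
satisfy $|E_n|\leq14\tau/\lambda$ for all but $\beta N$ indices. By Markov's inequality, all but $\sqrt\beta N$ indices satisfy
\begin{align}
\Pr\left(|E_n|>14\tau/\lambda\right)\leq\sqrt\beta.\label{worker}
\end{align}
Call the non-pilots that satisfy \eqref{worker} \emph{workers}. They form a fixed set of at least $N/2$ databases. A subpacket consists of one block $w$ for each worker $n$, and $s_n$ is the image of $s(w)$ in $G$. The remaining databases have $s_n=0$ and stay silent. The pilots send at most $4\beta\ln b$ nats per block.

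\emph{The workers:} We use the Wyner--Ziv theorem \cite{wz} in the following form, which follows from \cite{yamamoto} by averaging the distortion over $w$. Let $(w,Y,\hat z)$ be a memoryless finite source, where the encoder sees $Y$ and the decoder sees $\hat z$. Let $Y'$ be obtained from $Y$ by a channel with finite output. At any rate above $I(Y;Y'|\hat z)$, long codes approach the expected distortion of any given estimator of $w$ from $(Y',\hat z)$.

Fix a worker $n$. Write $s=s(w)$, and let $E\in\mathbb L$ be a shortest representative of $E_n$. For a real vector $u$ with sum zero, let $\psi(u)=\max_au_a$, and let $a(u)$ be a maximizing index. The function $\psi$ is $1$-Lipschitz, and $\psi(u)\geq|u|/q$. Let $Z$ be independent noise on $\mathbb L$ with
\begin{align}
\Pr(Z=u)\propto e^{-\lambda\psi(u)}.
\end{align}
Noise of this shape also appears in differential privacy \cite{ht}. The test channel is $Y'=Y_n+Z$ in $G$. The estimator takes a shortest representative $u$ of $Y'-(\Phi\hat z)_n$, which is the class of $s+E+Z$. It outputs $a^*=a(u)$ in all $\ell$ positions, and so has advantage $\E[s_{a^*}]/\ell$.

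The relative entropy of $u+Z$ with respect to $Z$ is $\lambda\E[\psi(Z+u)-\psi(Z)]$, and reduction modulo $P\mathbb L$ can only decrease it. Mutual information is at most the average relative entropy to any fixed output distribution. Applying this for each value of $\hat z$,
\begin{align}
I(Y_n;Y'|\hat z)\leq\lambda\,\E[\psi(Z+s+E)-\psi(Z)].\label{wzrate}
\end{align}

\subsection{Choice of the Parameters}\label{param}

Let $\eps\to0$ with $\sigma,\tau,\beta$ fixed, so that $\lambda^2\ell\to\sigma^2$. By Riemann sums and the central limit theorem, $(\lambda Z,\lambda s)$ converges in distribution to $(Z_0,\sigma g)$. Here $Z_0$ has density proportional to $e^{-\psi}$ on the hyperplane of vectors with sum zero, and $g$ is an independent centered Gaussian vector on that hyperplane with $\E g_a^2=v$. Moreover $\limsup\E|\lambda s|^2\leq\sigma^2$, which gives uniform integrability below.

Put $F(\sigma)=\E[\psi(Z_0+\sigma g)-\psi(Z_0)]$. Differentiating and then shifting $Z_0$ gives
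\begin{align}
F'(\sigma)&=\E\left[g_{a(Z_0+\sigma g)}\right]\nonumber\\
&=\E\left[g_{a(Z_0)}\left(e^{\psi(Z_0)-\psi(Z_0-\sigma g)}-1\right)\right],
\end{align}
where we used $\E g_{a(Z_0)}=0$. Divided by $\sigma$, the last integrand tends to $g_{a(Z_0)}^2$ almost surely as $\sigma\to0$, and is dominated by $|g|^2e^{|g|}$. Hence
\begin{align}
\frac{F'(\sigma)}{\sigma}\to v,\qquad\frac{F(\sigma)}{\sigma^2}\to\frac v2\qquad(\sigma\to0).\label{limits}
\end{align}

By \eqref{worker}, $\lambda\E|E|\leq14\tau+\sqrt\beta\,pq/\tau$. So \eqref{wzrate} gives
\begin{align}
\limsup_{\eps\to0}I(Y_n;Y'|\hat z)\leq F(\sigma)+14\tau+\sqrt\beta\,pq/\tau.
\end{align}
Next, $a^*=a(Z+s)$ unless one of three events occurs: $|E|>14\tau/\lambda$; the two largest coordinates of $\lambda(Z+s)$ differ by at most $28\tau$; or $|\lambda(Z+s)|\geq\frac1{2\tau}-14\tau$. Indeed, outside these events $|s+E+Z|<P/2$, so $s+E+Z$ is the unique shortest representative of its class, and $E$ does not change the maximizer. Let $\pi$ be $\sqrt\beta$ plus the probabilities of the last two events for $Z_0+\sigma g$. Then $\pi\to0$ as $\tau,\beta\to0$, and the Cauchy--Schwarz inequality gives
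\begin{align}
\liminf_{\eps\to0}\lambda\E[s_{a^*}]\geq\sigma F'(\sigma)-2\sigma\sqrt\pi.
\end{align}
Both estimates use only \eqref{worker} about $E$, so they are uniform in $N$ and $n$.

Using \eqref{limits}, choose first $\sigma$, then $\tau$, and then $\beta$ so small that $4\beta\ln b\leq\delta v\sigma^2/2$ and, for all small $\eps$,
\begin{align}
I(Y_n;Y'|\hat z)<(1+\delta)\frac{v\sigma^2}{2},\quad\lambda\E[s_{a^*}]\geq\frac{v\sigma^2}{1+\delta/2}.
\end{align}
The advantage is then at least $\eps\frac{1+\delta}{1+\delta/2}\cdot\frac{\sigma^2}{\lambda^2\ell}$, which exceeds $\eps$ for small $\eps$. Since $\ell\geq\sigma^2/\lambda^2$,
\begin{align}
C_R^*\ln q\leq(1+2\delta)\frac{v\sigma^2}{2\ell}\leq(1+2\delta)(1+\delta)^2\frac{\eps^2}{2v}.
\end{align}
As $\delta$ is arbitrary, this proves Theorem~\ref{thm1}(a), by \eqref{shannon} and Case 1.

For the upper bound in Theorem~\ref{thm2}(a), let $\Gamma=\Gamma(q,1)$ and $\eps_N=e^{-N/\Gamma}$. If $\eps_N>1-1/q$, then $N$ is bounded and \eqref{linear} suffices. If $\eps\geq\eps_N$, then $C_R^*\leq2R(D)=O(\eps^2)$. Otherwise, read a fraction $\eps/\eps_N$ of the positions with advantage $\eps_N$, and output zero elsewhere. This costs $O(\eps\eps_N)$.

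\subsection{Reading with Entanglement}

We prove Theorem~\ref{thm3} by adapting the distributed Fourier sampling of \cite{bct}. If $\eps>1/(2q)$, use \eqref{linear}. Otherwise, let $\ell=p^{2k}$ be the largest even power of $p$ with $2q\sqrt\ell\leq1/\eps$. As in the linear scheme, $N'=\min\{N,4\}$ databases compute additive shares of each block $w\in\F_q^\ell$. Index its positions by $i=(i_1,i_2)\in J=\F_p^k\times\F_p^k$. Let $\omega$ be a primitive $p$th root of unity, and let $\chi$ be a nontrivial additive character of $\F_q$.

The databases share the state $(2\ell)^{-1/2}\sum_{(i,o)\in J\times\Z_2}|i,o\rangle^{\otimes N'}$. Each multiplies $|i,0\rangle$ by the value of $\chi$ on its share of $w_i$. The first also multiplies $|i,1\rangle$ by $\omega^{i_1\cdot i_2}$. Each measures in the Fourier basis of $J\times\Z_2$ and sends the outcome. A single outcome is uniform whatever the data are, so privacy is preserved. Given $w$, the outcomes sum to $(u,o)$ with probability
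\begin{align}
\frac1{4\ell^2}\Big|\sum_{i\in J}\chi(w_i)\omega^{u\cdot i}+(-1)^o\sqrt\ell\,\omega^{-u_1\cdot u_2}\Big|^2.
\end{align}
Put $\phi=(-1)^o\omega^{u\cdot i+u_1\cdot u_2}$. Averaging over the positions other than $i$ gives
\begin{align}
\Pr(w_i=a\mid u,o)=\frac1q\Big(1+\frac{\mathrm{Re}(\chi(a)\phi)}{\sqrt\ell}\Big).
\end{align}
Some $a$ has $\mathrm{Re}(\chi(a)\phi)\geq1/2$, since $\chi$ takes all $p$th roots of unity as values and $\phi$ is real when $p=2$. The advantage is therefore at least $1/(2q\sqrt\ell)\geq\eps$. The cost is $N'\log_q(2\ell)/\ell=O(\eps^2\ln(1/\eps))$.

\begin{remark}
For $N=3$, Theorems~\ref{thm2}(b) and \ref{thm3} show that entanglement reduces the reading cost by a factor of order at least $1/(\eps\ln^2(1/\eps))$. This contrasts with the superdense coding gains known for exact sums \cite{yj}. Quantum advantages for other number-on-forehead problems were recently proved in \cite{yz,wwy}.
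\end{remark}

\section{Converse}

Fix a scheme. Information is measured in nats, and we put $r=C_R\ln q$ and $K=rL$. All users choose submodel $1$ unless stated otherwise.

At time $1$, let $n$ be the database with the longest answer. The pair $(\rho^{[1]},A_n^{[1]})$ is independent of $W_1^{[0]}$. Hence $I(W_1^{[0]};\hat W^{[1]})\leq(1-1/N)K$, and Shannon's converse gives
\begin{align}
C_R\geq\frac{N}{N-1}R(D),\qquad r\geq2\eps^2.\label{basic}
\end{align}
To go further, we arrange that the answer of database $t$ does not depend on update $t$. One answer then serves many different values of the model.

\subsection{Hiding One Update from Each Database}

Let $2\leq j\leq N$. Number the databases so that $1,\dots,j$ have the longest answers at time $j+1$. For $t\leq j$, let $B_t$ consist of all queries and answers at time $t$, and put
\begin{align}
x_t&=\Delta^{[t]},\quad\xi_t=(x_t,U_{1:N}^{[t]}),\quad V_t=U_t^{[t]},\\
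\Omega&=(W_{1:M}^{[0]},S_{1:N},\rho^{[j+1]},B_{1:j},V_{1:j}).
\end{align}
The answer $A_n=A_n^{[j+1]}$ is a function of $\Omega$ and $(\xi_t)_{t\neq n}$. From $(\Omega,A_{1:N})$, one can estimate $x_1+\dots+x_j$ with advantage at least $\eps$. The earlier reads make the $\xi_t$ dependent given $\Omega$, and the next lemma limits this dependence.

\begin{lemma}\label{info}
For $t\leq j$, we have $I(x_t;B_t,V_t)\leq K$ and
\begin{align}
d_t:=I(\xi_t;\Omega,\xi_{<t}\mid B_t,V_t)\leq(j-t)K.
\end{align}
\end{lemma}

\begin{IEEEproof}
The first claim follows from $I(x_t;V_t)=0$ and $H(B_t)\leq K$. Let $\Pi_t=(W_{1:M}^{[0]},S_{1:N},\rho^{[j+1]},B_{<t},\xi_{<t})$, which is independent of $(\rho^{[t]},x_t)$. Fixing $B_t$ imposes one condition on $\rho^{[t]}$, through the queries, and one on $\Pi_t$, through the answers to those queries. Once $B_t$ is fixed, $\xi_t$ is a function of $(\rho^{[t]},x_t)$. Thus $\xi_t$ and $\Pi_t$ are independent given $B_t$, and $I(\xi_t;\Pi_t|B_t,V_t)=0$.

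Now reveal $B_{t+1},V_{t+1},\dots,B_j,V_j$ in this order, and apply the chain rule. Each $B_s$ contributes at most $K$. Each $V_s$ contributes zero, because it is independent of $\Pi_s$ given $B_s$, and $\Pi_s$ determines $\xi_t$ and everything revealed before $B_s$.
\end{IEEEproof}

\subsection{An Arbitrary Number of Databases}

\begin{lemma}\label{grid}
For all integers $2\leq j\leq N$ and $m\geq2$,
\begin{align}
r\Big(1-\frac jN+\frac7m\Big)\geq\frac{\eps^2}{2v}\Big(2-e^{\eps m^j/v}\Big).\label{gridbound}
\end{align}
\end{lemma}

\begin{IEEEproof}
We take conditional copies, as in \cite{zy}. For $t=j,j-1,\dots,1$, replace $\xi_t$ by copies $\xi_t^1,\dots,\xi_t^m$, drawn independently from its conditional distribution given all other current variables, including $\Omega$. At the end, $(\Omega,\xi_1^{a_1},\dots,\xi_j^{a_j})$ has the original distribution for every $a\in[m]^j$.

Give $\xi_t$ and each of its copies the reference distribution $\Pr(\xi_t=\cdot\,|B_t,V_t)$. All divergences in this paragraph are averaged conditional relative entropies with respect to products of these references. Let $\kappa_t$ be the divergence of all copies made so far given $(\Omega,\xi_{<t})$, just after step $t$, and let $\kappa_{j+1}=0$. Just before step $t$, the divergence of $\xi_t$ together with the existing copies, given $(\Omega,\xi_{<t})$, is $d_t+\kappa_{t+1}$. By the chain rule in the other order, it equals $\alpha+\alpha'$. Here $\alpha\geq0$ is the divergence of the existing copies, and $\alpha'$ is that of $\xi_t$ given them. Therefore $\kappa_t=\alpha+m\alpha'\leq m(d_t+\kappa_{t+1})$, and Lemma~\ref{info} gives
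\begin{align}
\kappa_1\leq K\sum_{t=1}^j(j-t)m^t\leq4Km^{j-1}.
\end{align}

Let $X$ be the array of the $jm$ copied updates. Data processing gives $\kappa_1\geq m\sum_tH(x_t|B_t,V_t)-H(X|\Omega)$. Since $jm\leq2m^{j-1}$,
\begin{align}
jmL\ln q-H(X|\Omega)\leq\kappa_1+jmK\leq6Km^{j-1}.
\end{align}
Let $\mathbf A$ list the answers at all grid points $a$. A database $n\leq j$ contributes only $m^{j-1}$ answers, since $A_n$ does not depend on $a_n$. The other databases contribute at most $(1-j/N)K$ nats per grid point. Thus
\begin{align}
jmL\ln q-H(X|\Omega,\mathbf A)\leq m^jK\Big(1-\frac jN+\frac7m\Big).\label{deficit}
\end{align}

Let $X_i$ be the $jm$ symbols of $X$ in position $i$. The left side of \eqref{deficit} is at least the sum over $i$ of the expected relative entropy of $X_i$, given $(\Omega,\mathbf A)$, with respect to the uniform distribution. Let $\hat x^a$ be the estimate of $\sum_tx_t^{a_t}$, which is a function of $(\Omega,\mathbf A)$, and put
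\begin{align}
F_i=\sum_{a\in[m]^j}\Big(1\Big\{\sum_tx_{t,i}^{a_t}=\hat x_i^a\Big\}-\frac1q\Big).
\end{align}
Then $\sum_i\E F_i\geq m^jL\eps$. If $(\Omega,\mathbf A)$ is held fixed and $X_i$ is uniform, the terms of $F_i$ are centered and pairwise independent, with variance $v$. Also $|F_i|\leq m^j$. By $e^y\leq1+y+y^2e^{|y|}/2$, the logarithm of the uniform average of $e^{\lambda F_i}$ is at most $\lambda^2m^jve^{\lambda m^j}/2$ for $\lambda>0$. The variational formula for relative entropy now bounds the left side of \eqref{deficit} from below by
\begin{align}
m^jL\Big(\lambda\eps-\frac{\lambda^2v}{2}e^{\lambda m^j}\Big).
\end{align}
Take $\lambda=\eps/v$.
\end{IEEEproof}

\emph{Proof of Theorem~\ref{thm1}(b):} Choose $m\geq14$ with $14\Gamma(\ln m)/m\leq1/2$, and let $j=\max\{2,\lceil14N/m\rceil\}$. Then $j\leq N$ and $m^j\leq m^2\eps^{-1/2}$. Lemma~\ref{grid} gives
\begin{align}
r\Big(1-\frac7m\Big)\geq\frac{\eps^2}{2v}\Big(2-e^{m^2\sqrt\eps/v}\Big).
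\end{align}
By \eqref{shannon}, there is $\eps_1=\eps_1(q,\Gamma)>0$ such that $C_R\geq(1+7/m)R(D)$ for $\eps\leq\eps_1$. For $\eps>\eps_1$, we have $N\leq\Gamma\ln(1/\eps_1)$, and \eqref{basic} applies.

\emph{Proof of the lower bound in Theorem~\ref{thm2}(a):} Take $j=N$ and $m=\lfloor(v/(2\eps))^{1/N}\rfloor$. If $m\geq2$, then \eqref{gridbound} gives $r\geq(2-\sqrt e)m\eps^2/(14v)$, and $m\geq(v/4)\eps^{-1/N}$. If $m<2$, then $\eps^{-1/N}\leq4/v$, and \eqref{basic} suffices.

\subsection{Three and Four Databases}

Lemma~\ref{grid} uses a grid of one size. With three updates, we can use all dyadic sizes up to about $1/r$, and show that each accounts for an advantage of only $O(r)$. Below, the length of a message is the natural logarithm of its alphabet size.

\begin{lemma}\label{scales}
Let $0<r\leq1$. Let $\Omega,\xi,\eta,\zeta$ be finite random variables such that $\zeta$ is independent of $(\xi,\eta)$ given $\Omega$, and $I(\xi;\eta|\Omega)\leq rL$. Let $x,y,z$ be functions of $\xi,\eta,\zeta$, respectively. Assume that each is uniform on $\F_q^L$ and has mutual information at most $3rL$ with $\Omega$. Let the messages
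\begin{align*}
A_1(\Omega,\eta,\zeta),\quad A_2(\Omega,\xi,\zeta),\quad A_3(\Omega,\xi,\eta)
\end{align*}
have total length at most $rL$, and let $A_4(\Omega,\xi,\eta,\zeta)$ have length at most $r^2L$. If a function $\hat x$ of $\Omega$ and $A=A_{1:4}$ estimates $x+y+z$ with advantage at least $\eps$, then $\eps\leq100\,r\log_2(2/r)$.
\end{lemma}

\begin{IEEEproof}
Characters and products are applied to vectors coordinatewise. For a random complex vector $f$, write $\langle f\rangle=\frac1L\sum_i\E f_i$ and $\|f\|^2=\langle|f|^2\rangle$. We have $1\{a=0\}-\frac1q=\frac1q\sum_{\chi\neq1}\chi(a)$. Hence some nontrivial character $\chi$ satisfies
\begin{align}
|\langle T\chi(x)\chi(y)\chi(z)\rangle|\geq\eps,\qquad T=\chi(-\hat x).\label{char}
\end{align}
For any uniform $x'\in\F_q^L$ and any variable $O$, Pinsker's inequality and $\sum_iI(x_i';O)\leq I(x';O)$ give
\begin{align}
\|\E[\chi(x')|O]\|^2\leq2I(x';O)/L.\label{pinsker}
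\end{align}

\emph{Step 1: Estimates of $x$ and $y$ at each scale.} Given $(\Omega,\xi)$, draw fresh independent samples $\eta^1,\eta^2,\dots$ and $\zeta^1,\zeta^2,\dots$ from the conditional distributions of $\eta$ and $\zeta$. Let $O_s$ consist of $\Omega$, the first $s$ samples of each kind, and all messages for the triples $(\xi,\eta^b,\zeta^c)$ with $b,c\leq s$. Put $X_s=\E[\chi(x)|O_s]$ and $X_\infty=\chi(x)$.

Let $s_*$ be the power of two with $1/r\leq s_*<2/r$, and let $s\leq s_*$. We bound $I(x;O_s)$ by the chain rule. The variable $\Omega$ contributes at most $3rL$. The samples contribute at most $sI(\xi;\eta|\Omega)\leq srL$, and they determine the messages $A_1$. There are $s$ messages each of types $A_2$ and $A_3$, with total length at most $srL$. The messages $A_4$ have total length at most $s^2r^2L\leq2srL$. So $I(x;O_s)\leq7srL$, and \eqref{pinsker} gives
\begin{align}
\|X_s\|^2\leq14sr\qquad(s\leq s_*).\label{norms}
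\end{align}
Define $O_u'$ and $Y_u$ in the same way, with $\xi$ and $\eta$ exchanged and with separate samples. They obey the same bound. Put $\bar X_s=\E[X_s|\Omega,\xi]$, $\bar Y_u=\E[Y_u|\Omega,\eta]$ and
\begin{align}
\Lambda(s,u)=\langle T\bar X_s\bar Y_u\chi(z)\rangle.
\end{align}
Then $|\Lambda(\infty,\infty)|\geq\eps$ by \eqref{char}, and $|\Lambda(1,1)|\leq14r$ by \eqref{norms}.

\emph{Step 2: Two conditional means are small.} Fix $u$, possibly infinite, and let $f=T\bar Y_u\chi(z)$, a function of $(\Omega,\xi,\eta,\zeta)$. The entries of $T$ and $\bar Y_u$ have modulus at most one, and $I(z;\Omega,\xi,\eta,A)\leq5rL$. Hence
\begin{align}
\|\E[f|\Omega,\xi,\eta]\|^2\leq\|\E[\chi(z)|\Omega,\xi,\eta,A]\|^2\leq10r.\label{m1}
\end{align}
Next, draw $y'$ from the conditional distribution of $y$ given $O_u'$, or put $y'=y$ if $u=\infty$. Then $(\Omega,y')$ is distributed as $(\Omega,y)$. Also, $y'$ is independent of $(\xi,\zeta)$ given $(\Omega,\eta)$, and $\E[\chi(y')|\Omega,\xi,\eta,\zeta]=\bar Y_u$. By data processing, $I(y';\Omega,\xi,\zeta,A)\leq(3+1+2)rL$. Hence
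\begin{align}
\|\E[f|\Omega,\xi,\zeta]\|^2\leq\|\E[\chi(y')|\Omega,\xi,\zeta,A]\|^2\leq12r.\label{m2}
\end{align}

\emph{Step 3: Moving between scales.} Let $\bar f=\E[f|\Omega,\xi]$, so that $\Lambda(s,u)=\langle\bar fX_s\rangle$. The sample average
\begin{align}
f_s=\frac1{s^2}\sum_{b,c\leq s}f(\Omega,\xi,\eta^b,\zeta^c)
\end{align}
is a function of $O_s$, and has conditional mean $\bar f$ given $(\Omega,\xi)$. Under this conditioning, two of its terms are independent unless they share $b$ or $c$. At most $s^3$ ordered pairs share only $b$, at most $s^3$ share only $c$, and $s^2$ share both. By \eqref{m1} and \eqref{m2},
\begin{align}
\|\bar f-f_s\|^2\leq\frac{22r}{s}+\frac{\|Y_u\|^2}{s^2}.
\end{align}
For $s<s'\leq\infty$, we have $\E[X_{s'}|O_s]=X_s$. Thus $\langle f_s(X_{s'}-X_s)\rangle=0$ and $\|X_{s'}-X_s\|\leq\|X_{s'}\|$. It follows that
\begin{align}
|\Lambda(s',u)-\Lambda(s,u)|^2\leq\|X_{s'}\|^2\Big(\frac{22r}{s}+\frac{\|Y_u\|^2}{s^2}\Big).
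\end{align}
If $s'=2s\leq s_*$ and $u\leq2s$, the right side is at most $28\cdot50\,r^2\leq(38r)^2$, by \eqref{norms}. If $s=s_*$ and $s'=\infty$, it is at most $23r^2\leq(5r)^2$ for every $u$. By symmetry, the same bounds hold for changes in the second argument. Follow the path
\begin{align*}
(1,1),(2,1),(2,2),(4,2),\dots,(s_*,s_*),(\infty,s_*),(\infty,\infty).
\end{align*}
This gives $\eps\leq14r+76r\log_2s_*+10r\leq100\,r\log_2(2/r)$.
\end{IEEEproof}

\emph{Proof of the lower bound in Theorem~\ref{thm2}(b):} We may assume that $r\leq1$. Take $j=3$, $(\xi,\eta,\zeta)=(\xi_1,\xi_2,\xi_3)$ and a constant $A_4$. In Lemma~\ref{info}, $d_3=0$ gives the required conditional independence. Moreover, $I(\xi_1;\xi_2|\Omega)\leq d_2\leq K$ and $I(x_t;\Omega)\leq K+d_t\leq3K$. So Lemma~\ref{scales} applies. Since $r\geq2\eps^2$ by \eqref{basic}, we obtain
\begin{align}
r\geq\frac{\eps}{200\log_2(1/\eps)}.\label{final}
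\end{align}

\emph{Proof of the lower bound in Theorem~\ref{thm2}(c):} Again assume that $r\leq1$. Here the privacy of the index makes the fourth database almost useless. Let three successive groups of $M$ users each update the submodels $1,\dots,M$ once. Let $\xi,\eta,\zeta$ consist of the updates, queries and uploads of the three groups, and let $x,y,z\in\F_q^{ML}$ be their concatenated updates. Since uploads are oblivious, $\xi,\eta,\zeta$ and the initial state are independent. Let $V_n$ be everything that group $n$ sends to database $n$. By privacy, it is independent of that group's updates.

The next user's query to database $4$ has the same distribution for every index. We can therefore couple $M$ versions of this user's randomness, one for each index, so that they all give the same query to database $4$. Let $\Omega$ consist of these versions, the initial state and $V_{1:3}$. Then $\xi,\eta,\zeta$ are independent given $\Omega$, and each of $x,y,z$ is independent of $\Omega$.

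For $n\leq3$, let $A_n$ list the $M$ answers of database $n$. These lists have the form required in Lemma~\ref{scales}, and total length at most $rML$. Database $4$ gives a single answer $A_4$. Its length is at most $rL\leq r^2ML$, because $M\geq\eps^{-2}\geq1/r$. The $M$ outputs, minus the initial submodels, estimate $x+y+z$ with advantage at least $\eps$. Lemma~\ref{scales}, with $ML$ in place of $L$, gives \eqref{final} again.

\begin{thebibliography}{99}

\bibitem{niu} C.~Niu et al., ``Billion-scale federated learning on mobile clients: A submodel design with tunable privacy,'' in \emph{MobiCom}, 2020.

\bibitem{jj} Z.~Jia and S.~A. Jafar, ``$X$-secure $T$-private federated submodel learning with elastic dropout resilience,'' arXiv:2010.01059.

\bibitem{journal} S.~Vithana and S.~Ulukus, ``Private read update write (PRUW) in federated submodel learning (FSL): Communication efficient schemes with and without sparsification,'' arXiv:2209.04421.

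\bibitem{source} S.~Vithana and S.~Ulukus, ``Rate distortion tradeoff in private read update write in federated submodel learning,'' arXiv:2206.03468.

\bibitem{rdcds} H.~Jia and Z.~Jia, ``How to read and update coded distributed storage robustly and optimally?'' arXiv:2408.11467.

\bibitem{lossy} Y.~Yakimenka, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Optimal rate-distortion-leakage tradeoff for single-server information retrieval,'' arXiv:2111.05160.

\bibitem{ancheta} T.~C. Ancheta, ``Bounds and techniques for linear source coding,'' Ph.D. thesis abstract, \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.

\bibitem{cfl} A.~K. Chandra, M.~L. Furst, and R.~J. Lipton, ``Multi-party protocols,'' in \emph{STOC}, 1983.

\bibitem{bgkl} L.~Babai, A.~G\'al, P.~G. Kimmel, and S.~V. Lokam, ``Communication complexity of simultaneous messages,'' \emph{SIAM J. Comput.}, vol.~33, 2003.

\bibitem{acfn} A.~Ada, A.~Chattopadhyay, O.~Fawzi, and P.~Nguyen, ``The NOF multiparty communication complexity of composed functions,'' ECCC TR11-155, 2011.

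\bibitem{prs} P.~Pudl\'ak, V.~R\"odl, and J.~Sgall, ``Boolean circuits, tensor ranks, and communication complexity,'' \emph{SIAM J. Comput.}, vol.~26, 1997.

\bibitem{biw} O.~Barkol, Y.~Ishai, and E.~Weinreb, ``On $d$-multiplicative secret sharing,'' \emph{J. Cryptology}, vol.~23, 2010.

\bibitem{bgilt} E.~Boyle, N.~Gilboa, Y.~Ishai, H.~Lin, and S.~Tessaro, ``Foundations of homomorphic secret sharing,'' in \emph{ITCS}, 2018.

\bibitem{kp} D.~Krithivasan and S.~S. Pradhan, ``Distributed source coding using abelian group codes,'' arXiv:0808.2659.

\bibitem{tz} T.~Tao and T.~Ziegler, ``The inverse conjecture for the Gowers norm over finite fields in low characteristic,'' \emph{Ann. Comb.}, vol.~16, 2012.

\bibitem{bl} A.~Bhowmick and S.~Lovett, ``Nonclassical polynomials as a barrier to polynomial lower bounds,'' in \emph{CCC}, 2015.

\bibitem{fikw} I.~Fosli, Y.~Ishai, V.~I. Kolobov, and M.~Wootters, ``On the download rate of homomorphic secret sharing,'' arXiv:2111.10126.

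\bibitem{ss} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

\bibitem{wz} A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.

\bibitem{yamamoto} H.~Yamamoto, ``Wyner--Ziv theory for a general function of the correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.

\bibitem{ht} M.~Hardt and K.~Talwar, ``On the geometry of differential privacy,'' in \emph{STOC}, 2010.

\bibitem{bct} G.~Brassard, R.~Cleve, and A.~Tapp, ``Cost of exactly simulating quantum entanglement with classical communication,'' \emph{Phys. Rev. Lett.}, vol.~83, 1999.

\bibitem{yj} Y.~Yao and S.~A. Jafar, ``The capacity of classical summation over a quantum MAC with arbitrarily distributed inputs and entanglements,'' arXiv:2305.03122.

\bibitem{yz} G.~Yang and J.~Zhang, ``Exponential separation of quantum and classical one-way numbers-on-forehead communication,'' arXiv:2603.22795.

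\bibitem{wwy} H.~Wang, P.~Wu, and G.~Yang, ``Exponential quantum advantage in numbers-on-forehead communication,'' arXiv:2609.40273.

\bibitem{zy} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\end{thebibliography}

\end{document}
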